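# A sharp one-half threshold for epidemics with opinion dynamics on reciprocal assortative networks under proportional control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the epidemic game of Lindamulage De Silva, Lasaulce, Morărescu and Varma, opinions rescale the transmission rates, and regions pay for a reproduction number computed with the current opinions frozen. We ask how low this number must stay to rule out an outbreak while opinions keep moving. Assume that each region cuts all its incoming rates in the same proportion, and that the contact matrix is reciprocal with nonnegative eigenvalues. We prove that the level $1/2$ is then safe for all recovery rates and all opinion dynamics. No larger constant has this property, even when each region simply copies the opinion of one fixed neighbor. Higher levels are safe when the recovery rates are close to each other. For positive contact matrices and arbitrary behavior schedules, we also determine all the networks on which every level below one is safe.

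## I. Introduction

Keeping the reproduction number below one is the usual target of epidemic management. The target is justified when transmission rates are constant. In practice, compliance with health measures moves from one region to another, and the rates move with it.

The game introduced in [1] models this effect. A networked Susceptible-Infected-Recovered (SIR) model is coupled with an opinion dynamics, and the opinion of a region scales one row of the transmission matrix. The health term shared by the players is a sum of reproduction numbers, one for each opinion profile. It is motivated by the threshold at one [1, Remark 2], which is valid for a constant profile. This leads to our question: *which value of the frozen reproduction number stops the epidemic when opinions do not stay frozen?*

It is known that one can be too high. Ait Rami et al. [2] show that switching between subcritical epidemic systems can sustain an infection. Their stability criterion, the joint Lyapunov exponent, is implicit. For positive switched systems, stability of all averaged systems is sufficient in dimension two [3] but not in dimension three [4]. Paré, Beck and Nedić [3'] recover the frozen criterion when the transmission matrix is symmetric at all times, or varies slowly relative to its stability margin. Unequal opinions destroy this symmetry even when contacts are symmetric. The harm caused by asynchronous regional policies is studied in [5]. The class of contact matrices we use comes from static vaccination problems, where it makes the reproduction number convex [6], [7].

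Relative to these works, we make three contributions, all for proportional control.

- First, for reciprocal contacts with nonnegative eigenvalues, we prove that the level $1/2$ is safe. There is no condition on the number of regions, the recovery rates or the speed of the opinions.
- Second, we show that $1/2$ is the best constant for this class, within the opinion model of [1].
- Third, for positive contact matrices and arbitrary behavior schedules, we classify the networks whose threshold equals one.

To our knowledge, neither the constant nor the classification was known. The model is given in Sec. II, the results in Sec. III, and some numerical values in Sec. IV.

## II. Problem statement

### A. Dynamical system model

There are $K\ge2$ regions. The notation is as follows.

| Symbol | Description |
|---|---|
| $s,\ i,\ r$ | vectors of susceptible, infected and recovered fractions |
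| $\gamma$, $D_\gamma=\mathrm{Diag}(\gamma)$ | recovery rates, all positive |
| $B^0$, $U$ | natural transmission rates and their reduction, $0\le U\le B^0$ |
| $B=[\beta_{k\ell}]$ | nonnegative irreducible contact matrix ($\widehat B$ in [1]) |
| $\theta(n)\in[0,1]^K$ | opinions on $[t_n,t_{n+1})$, with $t_0=0$ and $t_n\to\infty$ |
| $P(n)$, $V(n)$ | row-stochastic influence matrix; influence control with entries in $[0,1]$ |

Inequalities between vectors or matrices are entrywise. We write $\rho$ for the spectral radius, $\odot$ for the entrywise product, $|\cdot|$ for the $\ell^1$ norm and $\|\cdot\|$ for the Euclidean norm. For $t\in[t_n,t_{n+1})$, the model of [1] is

$$
\begin{aligned}
&\dot s=-\mathrm{Diag}(s)M(n)\,i,\qquad \dot{i}=-\dot s-D_\gamma i,\qquad \dot r=D_\gamma i,\\
&M(n)=B^0-U+\mathrm{Diag}(\theta(n))B,\qquad \theta(n+1)=[V(n)\odot P(n)]\,\theta(n).
\end{aligned}\tag{1}
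$$

We take $s(0)=\mathbf 1-i(0)$ and $r(0)=0$. The global reproduction number is $\mathcal R_n=\rho(D_\gamma^{-1}M(n))$. "No influence control" means that all entries of $V(n)$ equal one.

**Assumption 1** (proportional control). $B^0-U=\mathrm{Diag}(\zeta)B$ for some $\zeta\ge0$. □

This holds if $B$ is a multiple of $B^0$, as in the simulations of [1], and each region cuts all its incoming rates by one fraction of its choice. The model of [1] also allows link-by-link control, which we discuss in Sec. III-D.

Under Assumption 1, set $g(t)=D_\gamma^{-1}(\zeta+\theta(n))$ on $[t_n,t_{n+1})$. The transmission matrix and the reproduction number become

$$
M=D_\gamma\mathrm{Diag}(g)B,\qquad \mathcal R(g)=\rho(\mathrm{Diag}(g)B).\tag{2}
$$

A *schedule* is any piecewise constant map $g:[0,\infty)\to\mathbb R^K_{\ge0}$. It drives the epidemic through (2). Every opinion trajectory gives a schedule.

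### B. Safe levels and classes of networks

The size of the epidemic is
$$Z=\int_0^\infty\gamma^\top i(t)\,dt=\sum_k(1-s_k(\infty)).$$

**Definition 1.** Given transmission rates produce an *outbreak* if there is $\delta>0$ such that $Z\ge\delta$ for every $i(0)\ne0$, however small.

A level $R$ is *safe* for $(B,\gamma)$ if there is $C$ such that $Z\le C|i(0)|$ for every $i(0)$ and every schedule with $\mathcal R(g(t))\le R$ at all times. The *threshold* $R^\star(B,\gamma)$ is the supremum of the safe levels. □

**Definition 2.** $B$ is *reciprocal* if $N_k\beta_{k\ell}=N_\ell\beta_{\ell k}$ for some weights $N_k>0$. A reciprocal matrix is *assortative* if its eigenvalues are nonnegative, that is, if $\mathrm{Diag}(N)B$ is positive semidefinite. □

*Remark 1.* When the $N_k$ are population sizes, reciprocity says that contacts are mutual. Both properties hold when residents of Region $k$ spend a fraction $w_{kj}$ of their time at place $j$ and mix there, so that $\beta_{k\ell}=\sum_j w_{kj}c_jw_{\ell j}N_\ell$ with $c_j\ge0$. They also hold for every reciprocal diagonally dominant matrix.

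## III. Threshold analysis

The statements are collected here and proved in the Appendix.

### A. Safe levels

Let $\kappa=\gamma_{\max}/\gamma_{\min}$ and
$$
R_\kappa=\max\left\{\frac12+\frac1{2\kappa},\ \frac{4\sqrt\kappa}{(1+\sqrt\kappa)^2}\right\}.
$$

**Proposition 1.** Let $B$ be reciprocal and assortative, and let $R<R_\kappa$. There are $C,c>0$, depending only on $(B,\gamma,R)$, such that
$$|i(t)|\le Ce^{-ct}|i(0)|$$
for every schedule with $\mathcal R(g(t))\le R$ at all times. Hence $R^\star(B,\gamma)\ge R_\kappa>1/2$. □

**Proof.** See Appendix-B. ■

For such $B$ and under Assumption 1, the condition $\mathcal R_n\le1/2$ for all $n$ therefore excludes an outbreak in (1), whatever $P(n)$, $V(n)$ and $t_n$ are.

### B. Sharpness

**Proposition 2.** For every $R>1/2$ there is an instance of (1) with the following properties.

1. $B$ is symmetric and positive definite, with positive entries. Moreover $B^0=2B$ and $U=uB^0$ for some $u\in(0,1)$.
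2. The dates $t_n$ are equally spaced, $P(n)$ is a fixed permutation matrix $P$, and there is no influence control.
3. $\mathcal R_n$ does not depend on $n$ and is smaller than $R$.
4. There is an outbreak. □

**Proof.** See Appendix-C. ■

The mechanism is as follows. A well-mixed site with reproduction number $q<1$, exposed to a constant outside force of infection, has a bounded mean prevalence. If $q>1/2$, however, suitable recovery rates and behavior make its mean *square* prevalence arbitrarily large. Reciprocal links of small spectral radius then let the bursts of many such sites supply the outside force themselves.

The construction uses many regions and widely spread recovery rates. By Proposition 1, the spread is unavoidable as $R\downarrow1/2$.

*Remark 2.* Opinions need not oscillate forever. Replace $P$ by $(1-\varepsilon)P+\varepsilon I$, so that each cycle of $P$ reaches a consensus. The new opinions are convex combinations of the old ones. Since $\mathcal R(g)=\lambda_{\max}(B^{1/2}\mathrm{Diag}(g)B^{1/2})$ is convex, $\mathcal R_n<R$ still holds. For any given seed, continuity on a finite time interval gives $Z\ge\delta/2$ once $\varepsilon$ is small enough.

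### C. Networks with threshold one

**Proposition 3.** Let $B$ have positive entries. Then $R^\star(B,\gamma)\le1$. Equality holds if and only if $B$ is reciprocal and assortative and at least one of the following holds:

- (i) all recovery rates are equal;
- (ii) $B$ has rank one;
- (iii) the regions form two classes, and within each class the recovery rates are equal and the rows of $B$ are proportional. □

**Proof.** See Appendix-D. ■

So, for a positive matrix of rank at least three, the rule "stay below one" requires reciprocity, assortativity and identical recovery rates.

*Remark 3.* Proposition 3 concerns all schedules, and is not restricted to those that the $K$ regions can generate among themselves through (1). Its proof also shows that slow change is no remedy for a positive non-reciprocal $B$. There are periodic schedules with arbitrarily long phases and $\max_t\mathcal R(g(t))<1$ that produce an outbreak.

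### D. Role of the assumptions

No positive constant survives if one of the three hypotheses behind the one-half rule is removed.

**Proposition 4.** For every $R>0$, each of the classes below contains an instance of (1) with $\mathcal R_n<R$ for all $n$ and an outbreak. The instance has equal recovery rates, a fixed permutation matrix $P$, and no influence control.

- (a) Assumption 1 holds and $B$ is symmetric.
- (b) Assumption 1 holds and $B+B^\top$ is positive definite.
- (c) $B$ is symmetric positive semidefinite, $B^0$ is a multiple of $B$, and $U$ is chosen link by link. □

**Proof.** See Appendix-E. ■

## IV. Numerical illustration

*Influence of the recovery rates.* The table gives $R_\kappa$, rounded down.

| $\kappa$ | 1 | 1.5 | 2 | 4 | 9 | 25 | 100 |
|---|---|---|---|---|---|---|---|
| $R_\kappa$ | 1 | 0.989 | 0.970 | 0.888 | 0.750 | 0.555 | 0.505 |

Under the hypotheses of Proposition 1, a margin of 3% is enough when infectious periods differ by at most a factor of two. We do not claim that $R_\kappa$ is optimal for a fixed $\kappa>1$.

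*Influence of reciprocity.* The ten-region matrix in [1, Sec. IV] is positive. Its two products around Regions 1, 2, 3 are
$$0.03\cdot0.08\cdot0.07\ \neq\ 0.05\cdot0.14\cdot0.06 .$$
It is therefore not reciprocal. Its threshold is strictly below one, although all its recovery rates equal $0.2$.

## V. Summary and conclusions

We examined what a frozen reproduction number guarantees when opinions move. There are three lessons.

1. Under proportional control on reciprocal assortative networks, the largest level that is always safe is exactly $1/2$.
2. On these networks, the margin needed below one is at most of second order in $\kappa-1$.
3. With general contacts or link-by-link control, no universal level exists. The local constraints of [1] remain reliable: if all row sums of $D_\gamma^{-1}M(n)$ are at most some $R<1$, then $\max_k i_k$ decays exponentially.

The exact worst-case threshold for a given $\kappa>1$ remains open.

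## Appendix

### A. Auxiliary linear system

For a nonnegative piecewise constant $M(t)$, consider
$$
\dot x=(M(t)-D_\gamma)x.\tag{3}
$$
Its transition matrices are nonnegative. This gives the comparison principle: if $\dot y\le(M-D_\gamma)y$, $\dot z\ge(M-D_\gamma)z$ and $y(0)\le z(0)$, then $y\le z$. For periodic $M$, let $\Phi$ be the transition matrix over one period.

We use standard Perron–Frobenius theory [8]. In particular, $\Phi z\ge cz$ with $0\ne z\ge0$ implies $\rho(\Phi)\ge c$.

**Lemma 1.**

- (a) If $\rho(\Phi)>1$, there is $\delta>0$ such that $Z\ge\delta$ for every $i(0)$ with positive entries. If $M(0)$ is irreducible, this holds for every $i(0)\ne0$.
- (b) Let $\overline M=\sum_j\alpha_jM_j$ be a finite convex combination of nonnegative matrices, with $\rho(D_\gamma^{-1}\overline M)>1$. Apply the $M_j$ cyclically, for durations $\alpha_j/n$. Then $\rho(\Phi)>1$ for large $n$.

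*Proof.* (a) Choose $\delta\in(0,1)$ such that the period matrix $\Phi_\delta$ associated with $(1-\delta)M$ still has spectral radius above one. Suppose $Z<\delta$. Then $s(t)\ge(1-\delta)\mathbf 1$ at all times. By comparison, after $n$ periods $i$ is at least $\Phi_\delta^n i(0)$.

If $i(0)$ is positive, it dominates a multiple of a Perron vector of $\Phi_\delta$. So $i$ is unbounded, a contradiction. If $M(0)$ is irreducible, $\Phi_\delta i(0)$ is positive for every $i(0)\ne0$, and the same argument applies.

(b) A Perron vector $z$ of $D_\gamma^{-1}\overline M$ satisfies $(\overline M-D_\gamma)z\ge cz$ for some $c>0$. Hence $\rho(e^{\overline M-D_\gamma})>1$. By the Lie product formula, $\Phi^n\to e^{\overline M-D_\gamma}$. ■

### B. Proof of Proposition 1

A positive row scaling of $B$ can be absorbed in $g$. We may thus assume that $B$ is symmetric and positive semidefinite. Being irreducible, it has a positive diagonal.

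Put $x=i$, $G=\mathrm{Diag}(s\odot g)$ and $f=GBx\ge0$. Then $\dot x=D_\gamma(f-x)$ and $\rho(GB)\le R$. The symmetric matrix $B^{1/2}GB^{1/2}$ has the same eigenvalues as $GB$, so
$$
(By)^\top G(By)\le R\,y^\top By\qquad\text{for all }y.\tag{4}
$$

**First bound.** We adapt the classical $L^2$ proof of the dual form of Doob's inequality (see [9]). Let
$$
V_1=\sum_{k,\ell}\frac{\beta_{k\ell}\,x_kx_\ell}{\gamma_k+\gamma_\ell}.
$$
By symmetry of $B$,
$$
\dot V_1=2\sum_{k,\ell}\frac{\gamma_k}{\gamma_k+\gamma_\ell}\beta_{k\ell}f_kx_\ell-x^\top Bx .
$$
Each product $\beta_{k\ell}f_kx_\ell$ is nonnegative, and $\gamma_k/(\gamma_k+\gamma_\ell)\le\kappa/(1+\kappa)$. By (4), $f^\top Bx\le R\,x^\top Bx$. Hence
$$
\dot V_1\le-\Big(1-\frac{2\kappa R}{1+\kappa}\Big)x^\top Bx.\tag{5}
$$

**Second bound.** Let $\bar\gamma=\sqrt{\gamma_{\min}\gamma_{\max}}$, $z=\bar\gamma D_\gamma^{-1}x$ and $V_2=z^\top Bz/(2\bar\gamma)$. Using $ab\le(a+b)^2/4$ in each coordinate, and then (4),
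$$
\dot V_2=(Bz)^\top G(Bx)-x^\top Bz\le\frac R4(x+z)^\top B(x+z)-x^\top Bz .
$$
We now argue as for the Kantorovich inequality. Since $x/\sqrt\kappa\le z\le\sqrt\kappa\,x$, we have $(\sqrt\kappa\,x-z)^\top B(z-x/\sqrt\kappa)\ge0$. Expanding,
$$x^\top Bx+z^\top Bz\le(\sqrt\kappa+1/\sqrt\kappa)\,x^\top Bz .$$
Therefore
$$
\dot V_2\le-\Big(1-\frac{R(1+\sqrt\kappa)^2}{4\sqrt\kappa}\Big)x^\top Bz.\tag{6}
$$

The four forms $V_1$, $V_2$, $x^\top Bx$ and $x^\top Bz$ have nonnegative coefficients and positive diagonals. On the nonnegative orthant, each lies between two positive multiples of $|x|^2$. If $R<R_\kappa$, then (5) or (6) gives the stated decay. ■

### C. Proof of Proposition 2

Write $\langle F\rangle$ for the mean of a 1-periodic function $F$, and let
$$(H_\gamma F)(t)=\int_0^\infty\gamma e^{-\gamma\tau}F(t-\tau)\,d\tau .$$
This is the periodic solution of $\dot x=\gamma(F-x)$. The next lemma imitates the nested sets that show the sharpness of Doob's constant.

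**Lemma 2.** Let $1/2<q<1$ and $L>1$. There are rates $\gamma_1,\dots,\gamma_m>0$ and continuous 1-periodic functions $f_1,\dots,f_m\ge0$ such that $W=1+\sum_aH_{\gamma_a}f_a$ satisfies
$$
\sum_af_a\le qW,\qquad \langle W^2\rangle>L^2 .
$$

*Proof.* If $\varphi$ is the indicator of a periodic set of density $(1-q)/q$, then
$$
\frac{\langle\varphi^2\rangle}{(1-q+q\langle\varphi\rangle)^2}=\frac1{4q(1-q)}>1 .
$$
By approximation, the left side also exceeds one for some continuous 1-periodic $\varphi$ with values in $(0,1]$. Fix this $\varphi$. Taking $\lambda$ slightly below $(1-q+q\langle\varphi\rangle)^{-1}$, we obtain $\mu>1$ with
$$
\lambda<1+q\lambda(1-\langle\varphi\rangle),\qquad \lambda^2\langle\varphi^2\rangle>\mu.\tag{7}
$$

We construct by induction the pairs $(\gamma_a,f_a)$ and positive continuous 1-periodic functions $S_m$ such that, with $W_m=1+\sum_{a\le m}H_{\gamma_a}f_a$,
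$$
S_m+\sum_{a\le m}f_a\le qW_m,\qquad\langle S_m^2\rangle\ge q^2\mu^m.\tag{8}
$$
Start with $S_0=q$. Given $S=S_m$ and an integer $\nu\ge1$, put
$$
f_{m+1}(t)=\lambda S(t)(1-\varphi(\nu t)),\qquad S_{m+1}(t)=\lambda S(t)\varphi(\nu t).
$$

We have $\min S>0$, and $H_\gamma S\to S$ uniformly as $\gamma\to\infty$. By (7), we can fix $\gamma=\gamma_{m+1}$ such that
$$\lambda S<S+q\lambda(1-\langle\varphi\rangle)H_\gamma S\quad\text{everywhere}.$$

Now let $\nu\to\infty$. Fejér's lemma states that $\int F(t)\chi(\nu t)\,dt\to\langle\chi\rangle\int F$ for integrable $F$ and bounded 1-periodic $\chi$. It gives
$$
H_\gamma f_{m+1}\to\lambda(1-\langle\varphi\rangle)H_\gamma S,\qquad\langle S_{m+1}^2\rangle\to\lambda^2\langle\varphi^2\rangle\langle S^2\rangle .
$$
The first convergence is uniform, because the functions are 1-periodic with a common Lipschitz constant. For large $\nu$ we get
$$S_{m+1}+f_{m+1}=\lambda S\le S+qH_\gamma f_{m+1},\qquad \langle S_{m+1}^2\rangle\ge\mu\langle S^2\rangle .$$
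This proves (8) for $m+1$. Finally, $W_m\ge S_m/q$, so $\langle W_m^2\rangle\ge\mu^m\to\infty$. ■

**Parameters.** Choose $1/2<q<q'<\min(R,1)$ and $L>1$ with $q'+8/L<R$. Apply Lemma 2. For an integer $d$, define $I_n=[n/d,(n+1)/d)$ and
$$
\bar g_a(n)=\sup_{I_n}\frac{f_a}{W},\qquad w(t)=\big(W(t+j/d)\big)_{j\in\mathbb Z_d},\qquad \overline W=\frac{\|w(0)\|}{\sqrt d}.
$$
By uniform continuity, the bound $W\ge1$ and convergence of Riemann sums, we can fix $d$ so large that, for all $n$,
$$
\sum_a\bar g_a(n)\le q',\qquad \overline W\ge L,\qquad w(t)\ge\tfrac12w(n/d)\ \text{ on }I_n.\tag{9}
$$

**Network.** There are $K=d(m+1)$ regions. Each has a nonnegative vector $v_k\in\mathbb R^d$, and $\beta_{k\ell}=v_k^\top v_\ell$.

| Region | Recovery rate | $v_k$ | $g_k$ on $I_n$ |
|---|---|---|---|
| $(j,a)$, with $j\in\mathbb Z_d$, $1\le a\le m$ | $\gamma_a$ | $e_j$ | $\bar g_a(n+j)$ |
| hub $h\in\mathbb Z_d$ | $1$ | $\mathbf 1+w(h/d)/\overline W$ | $2/(d\overline W)$ if $h\equiv n$, else $0$ |

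One hub is active at a time, and $\|v_h\|^2\le4d$. Hence
$$
\mathcal R(g)=\lambda_{\max}\Big(\sum_kg_kv_kv_k^\top\Big)\le q'+\frac8{\overline W}<R.\tag{10}
$$

**A periodic subsolution.** Let $\chi_h$ be the indicator of $I_h+\mathbb Z$. Define
$$X_{(j,a)}(t)=(H_{\gamma_a}f_a)(t+j/d),\qquad X_h=H_1\chi_h .$$
Since $\sum_hX_h=1$ and $v_h\ge\mathbf 1$, we have $\sum_kX_k(t)v_k\ge w(t)$. It follows that $(BX)_k\ge v_k^\top w(t)$.

For Region $(j,a)$, this gives $g_k(BX)_k\ge f_a(t+j/d)$. For the active hub, (9) gives
$$(BX)_h\ge\frac{\|w(h/d)\|^2}{2\overline W}=\frac{d\overline W}2,$$
so $g_h(BX)_h\ge\chi_h$ for every hub. Thus, outside the switching dates,
$$
\dot X\le D_\gamma(\mathrm{Diag}(g)B-I)X.\tag{11}
$$

**Strict growth.** Let $\eta(n)$ be the value of $D_\gamma g$ on $I_n$. Put
$$B'=B+\varepsilon(I+\mathbf 1\mathbf 1^\top),\qquad M(n)=\mathrm{Diag}(\eta(n)+\varepsilon\mathbf 1)B' .$$
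The matrix $B'$ is positive definite with positive entries. By (10) and periodicity, $\rho(D_\gamma^{-1}M(n))<R$ for all $n$ if $\varepsilon>0$ is small.

Moreover $M(n)\ge\mathrm{Diag}(\eta(n))B+\varepsilon^2I$. By (11), $e^{\varepsilon^2t}X$ is a subsolution of (3), so $\Phi X(0)\ge e^{\varepsilon^2}X(0)$. Lemma 1(a) gives an outbreak.

**Opinions.** Define the permutation $\pi$ by $\pi(j,a)=(j+1,a)$ and $\pi(h)=h-1$. Then $\eta_k(n+1)=\eta_{\pi(k)}(n)$. Choose $c$ larger than $\varepsilon$ and than all entries of $\eta(0)$. In (1), take the contact matrix $cB'$, no influence control, and
$$
t_n=\frac nd,\quad\theta(0)=\frac{\eta(0)}c,\quad P_{k,\pi(k)}=1,\quad B^0=2cB',\quad U=\Big(1-\frac\varepsilon{2c}\Big)B^0 .
$$
This instance has exactly the matrices $M(n)$ above.

The cyclic shift $e_j\mapsto e_{j+1}$ sends $v_k$ to $v_{\pi(k)}$. So $\pi$ preserves both $B'$ and $\gamma$, and $\mathcal R_n$ is constant. ■

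### D. Proof of Proposition 3

Lemma 1, applied to a constant schedule with $\mathcal R>1$, shows that $R^\star\le1$.

Let $A(g)=D_\gamma(\mathrm{Diag}(g)B-I)$. For a positive vector $x$, define $g^x_k=x_k/(Bx)_k$. Then $\mathcal R(g^x)=1$ and $A(g^x)x=0$. Let $y(x)$ be the positive left null vector of $A(g^x)$ with $y(x)^\top x=1$. It is smooth in $x$, and
$$
e^{TA(g^x)}\to x\,y(x)^\top\qquad(T\to\infty).\tag{12}
$$
The vector $p=D_\gamma y(x)$ is a left Perron vector of $\mathrm{Diag}(g^x)B$.

#### Necessity

Suppose $R^\star=1$. Then the following property holds:

**(N)** Every periodic schedule with $\mathcal R(g(t))\le1$ has $\rho(\Phi)\le1$.

Otherwise $(1-\varepsilon)g$ would still have $\rho(\Phi)>1$ for small $\varepsilon$, and the level $1-\varepsilon$ would be unsafe by Lemma 1(a).

Property (N) passes to any subset of regions, by setting $g_k=0$ elsewhere. It is also invariant under $B\mapsto D_1BD_2$ with $D_1,D_2$ positive diagonal, by rescaling $x$ and $g$.

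*Step 1: (N) implies that $\mathcal R$ is convex.* By Lemma 1(b), the set $\{\mathcal R\le1\}$ is convex. The function $\mathcal R$ is positively homogeneous, so it is convex.

*Step 2: (N) implies that $y$ is a gradient.* This is a geometric phase argument, in the spirit of [10], [11]. Take a smooth loop in the open orthant, sampled at equally spaced parameter values $x_0,\dots,x_n=x_0$. Apply $g^{x_1},\dots,g^{x_n}$ in turn, each for a time $T$. Letting $T\to\infty$, (12) and (N) give
$$
1\ge\prod_{j=1}^n y(x_j)^\top x_{j-1}=\prod_{j=1}^n\big(1-y(x_j)^\top(x_j-x_{j-1})\big).
$$
As $n\to\infty$, the product tends to $\exp(-\oint y^\top dx)$. Using both orientations, $\oint y^\top dx=0$.

*Step 3: $B$ is reciprocal.* For $K=2$ this is automatic. Otherwise, restrict to any three regions, labeled 1, 2, 3. Put
$$\omega^6=\frac{\beta_{12}\beta_{23}\beta_{31}}{\beta_{21}\beta_{32}\beta_{13}},\qquad\sigma=\omega^3,\qquad c=\sigma+\sigma^{-1},\qquad\tau_k=1/\gamma_k,$$
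with $\omega>0$. Row and column scalings preserve $\omega$ and can prescribe five of the six off-diagonal entries. So we may assume
$$
B=\begin{pmatrix}m_1&\omega&\omega^{-1}\\ \omega^{-1}&m_2&\omega\\ \omega&\omega^{-1}&m_3\end{pmatrix}.
$$

Let $T_k=x_k+\omega^{-2}x_{k+1}+\omega^2x_{k+2}$, with indices modulo 3. Expanding shows that $\sum_kx_kT_k\beta_{k\ell}=(Bx)_\ell T_\ell$. Hence $p$ is proportional to $((Bx)_kT_k)_k$, and $y$ is proportional to the field $\alpha_k=\tau_k(Bx)_kT_k$. Explicitly,
$$
\alpha_1=\tau_1\Big[m_1x_1^2+\frac{x_2^2}\omega+\omega x_3^2+\omega\Big(1+\frac{m_1}\sigma\Big)x_1x_2+\frac{1+m_1\sigma}\omega x_1x_3+c\,x_2x_3\Big],
$$
and $\alpha_2,\alpha_3$ follow by cyclic shifts.

By Step 2, $\alpha$ is a scalar function times a gradient. So the polynomial $\alpha\cdot\operatorname{curl}\alpha$ vanishes on the open orthant, hence everywhere. At $x=(1,z/\omega,0)$, up to $O(z^2)$:

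| $k$ | $\alpha_k$ | $(\operatorname{curl}\alpha)_k$ |
|---|---|---|
| 1 | $\tau_1[m_1+(1+m_1/\sigma)z]$ | $c(\tau_3-\tau_2)+[2\tau_3-\tau_2(1+m_2/\sigma)]z$ |
| 2 | $\omega\tau_2[1+(m_2+1/\sigma)z]$ | $\omega^{-1}\{\tau_1(1+m_1\sigma)-2\tau_3+c(\tau_1-\tau_3)z\}$ |
| 3 | $\omega^{-1}\tau_3[1+cz]$ | $\omega\{2\tau_2-\tau_1(1+m_1/\sigma)+[\tau_2(m_2+1/\sigma)-2\tau_1/\sigma]z\}$ |

The constant term of $\alpha\cdot\operatorname{curl}\alpha$ and its cyclic shift give
$$
\tau_3(m_1\sigma-1)=\tau_2\Big(\frac{m_1}\sigma-1\Big),\qquad \tau_1(m_2\sigma-1)=\tau_3\Big(\frac{m_2}\sigma-1\Big).\tag{13}
$$
The coefficient of $z$ is
$$
2\tau_1\tau_3\Big(m_1-\frac1\sigma\Big)+\tau_2\tau_3(\sigma-m_2)+\tau_1\tau_2\Big[m_1m_2\Big(\sigma-\frac1\sigma\Big)-m_1\Big(1+\frac1{\sigma^2}\Big)+m_2+\frac1\sigma\Big].
$$
By (13), its first two terms equal $2\tau_1\tau_2(m_1/\sigma-1)/\sigma$ and $-\tau_1\tau_2\sigma(m_2\sigma-1)$. The coefficient then factors, and we obtain
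$$
\tau_1\tau_2\Big(\sigma-\frac1\sigma\Big)(m_1-\sigma)\Big(m_2-\frac1\sigma\Big)=0 .
$$
If $m_1=\sigma$, the first equation of (13) forces $\sigma=1$. If $m_2=1/\sigma$, the second does. So $\sigma=1$ in every case.

This holds for every triple of regions. The original matrix is therefore reciprocal, with $N_k=\beta_{1k}/\beta_{k1}$. Steps 2 and 3 used (N) only for arbitrarily long phases, which proves the claim in Remark 3.

*Step 4: $B$ is assortative.* Rescale $B$ to be symmetric with unit diagonal. Let $\lambda$ be its Perron eigenvalue and $e$ its positive unit Perron vector. Suppose $Bz=-\mu z$ with $\mu>0$ and $\|z\|=1$. Put $\Delta=\mathrm{Diag}(z_k/e_k)$ and $E=\Delta B$.

The perturbation formula for a simple eigenvalue [12] reads
$$\rho(B+\varepsilon E)=\lambda+\varepsilon\,e^\top Ee+\varepsilon^2e^\top E(\lambda I-B)^{+}Ee+O(\varepsilon^3),$$
where $^+$ denotes the pseudoinverse. Here $Ee=\lambda z$ and $e^\top z=0$, so
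$$
\mathcal R(\mathbf 1+\varepsilon\Delta\mathbf 1)=\lambda-\frac{\lambda\mu}{\lambda+\mu}\,\varepsilon^2+O(\varepsilon^3).
$$
This contradicts Step 1. Hence $\beta_{k\ell}=v_k^\top v_\ell$ for some unit vectors $v_k$.

*Step 5: the recovery rates.* For $K=2$, case (iii) holds trivially. Let $K\ge3$. With $\sigma=1$, (13) reads $(m_1-1)(\tau_2-\tau_3)=0$, where $m_1=\beta_{23}/(\beta_{12}\beta_{13})$ in the unit-diagonal scaling. This holds for every ordered triple.

Take $j\ne k$, and suppose that some region $\ell$ has a rate different from both $\gamma_j$ and $\gamma_k$. Then
$$\beta_{j\ell}=\beta_{jk}\beta_{k\ell},\qquad\beta_{k\ell}=\beta_{jk}\beta_{j\ell}.$$
So $\beta_{jk}=1$ and $v_j=v_k$. With at least three distinct rates, this applies to every pair and gives (ii). With exactly two, it applies to every pair with equal rates and gives (iii). With one rate, (i) holds.

#### Sufficiency

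After a row scaling, $B$ is symmetric and positive semidefinite. Then $\mathcal R(g)=\lambda_{\max}(B^{1/2}\mathrm{Diag}(g)B^{1/2})$ is convex, as in [6], [7]. The vector $p$ is proportional to $Bx$, so
$$y(x)=\frac{D_\gamma^{-1}Bx}{x^\top D_\gamma^{-1}Bx}.$$
In each case, $y=\nabla\psi$ for some function $\psi$ on the open orthant.

- In case (i), take $\psi=\frac12\ln(x^\top Bx)$.
- In case (ii), write $B=bb^\top$ with $b$ positive and take $\psi=\ln(b^\top D_\gamma^{-1}x)$.
- In case (iii), let $X_1,X_2$ be the sums of $\sqrt{\beta_{kk}}\,x_k$ over the two classes, and $\tau_1,\tau_2$ their inverse recovery rates. For some $b>0$,
$$
y^\top dx=\frac{\tau_1(X_1+bX_2)\,dX_1+\tau_2(bX_1+X_2)\,dX_2}{\tau_1(X_1+bX_2)X_1+\tau_2(bX_1+X_2)X_2}.
$$
With $\xi=X_2/X_1$, this equals $d\ln X_1+F(\xi)\,d\xi$ for a continuous $F$, so it is exact.

Since $p_\ell=\sum_kp_kg^x_k\beta_{k\ell}$, the ratio of any two entries of $p$ is at most $\max\beta_{k\ell}/\min\beta_{k\ell}$. Together with $y^\top x=1$, this bounds $y$ on the open simplex. So $\psi$ is bounded there. Also $\psi(cx)=\psi(x)+\ln c$, and therefore $\psi(x)-\ln|x|$ is bounded on the open orthant.

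Now let $\mathcal R(g)\le R<1$. The first-order eigenvalue formula, convexity and homogeneity give
$$
\frac{p^\top\mathrm{Diag}(g)Bx}{p^\top x}=\nabla\mathcal R(g^x)^\top g\le\mathcal R(g)\le R .
$$
Along $\dot x=A(g(t))x$, it follows that
$$\dot\psi\le-(1-R)\,p^\top x\le-(1-R)\gamma_{\min}.$$
For $i(0)\neq0$, take $x(0)=|i(0)|\mathbf 1$. By comparison, $|i(t)|\le|x(t)|\le Ce^{-(1-R)\gamma_{\min}t}|i(0)|$. Every $R<1$ is thus safe. ■

### E. Proof of Proposition 4

Take $\gamma=\mathbf 1$ and $0<\lambda<\min(R,1)$. In each example, a fixed permutation moves the opinions and $\mathcal R_n=\lambda$. Let $\overline M$ be the average of $M(n)$ over a period.

(a) Let $B=\begin{pmatrix}1&b\\b&1\end{pmatrix}$ and $\zeta=0$. Let $\theta$ alternate between $\lambda e_1$ and $\lambda e_2$. Then $\rho(\overline M)=\lambda(1+b)/2$.

(b) Let $K=2m+1$ and $\zeta=0$. Set $\beta_{k\ell}=1$ if $\ell-k\in\{0,\dots,m\}$ modulo $K$, and $\beta_{k\ell}=0$ otherwise. Then $B+B^\top=I+\mathbf 1\mathbf 1^\top$. Let $\theta(n)$ be $\lambda$ times the indicator of $\{n,\dots,n+m\}$. On this arc $B$ is triangular with unit diagonal, so $\mathcal R_n=\lambda$. On the other hand, $\rho(\overline M)=\lambda(m+1)^2/K$.

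(c) Let $K=4$, and let $B$ be block diagonal with two $2\times2$ blocks of ones. Let $B^0-U$ have the value $b$ in positions $(3,1)$ and $(2,4)$, and zeros elsewhere. Let $\theta$ alternate between $\lambda e_1$ and $\lambda e_4$. The only cycle in the graph of $M(n)$ is a loop of weight $\lambda$. The graph of $\overline M$ has a 4-cycle with weights $b,\lambda/2,b,\lambda/2$, so $\rho(\overline M)\ge\sqrt{b\lambda/2}$.

Choose $b$ or $m$ so that $\rho(\overline M)>1$. We now make every $M(n)$ irreducible. In (a) and (b), take $\zeta=\varepsilon\mathbf 1$. In (c), add $\varepsilon\mathbf 1\mathbf 1^\top$ to both $B$ and $B^0-U$. In all cases, take $B^0$ to be a multiple of $B$ large enough that $U\ge0$.

For small $\varepsilon$, we still have $\mathcal R_n<R$ and $\rho(\overline M)>1$. With equally spaced and sufficiently close dates $t_n$, Lemma 1 gives an outbreak. ■
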